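# How Likely Is a Flat Spectrum? Sharp Bounds for Sample Covariance Matrices of I.I.D. Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Vivo, Majumdar and Bohigas found that all eigenvalues of a Gaussian Wishart matrix lie below their mean with probability $e^{-\theta N^2+o(N^2)}$. We determine how much of this decay survives for arbitrary i.i.d. samples. For $M=kN$ i.i.d. unit vectors in dimension $N$, we prove that the maximum eigenvalue is at most the mean with probability no larger than $M!/[N^M\Gamma(k+1)^N]$. The bound holds for all $M\ge N$ and is attained exactly when $k$ is an integer. It is a special case of a matrix version of the multinomial formula. With no assumption on the common law, and with $k$ bounded, the largest possible probability of a flat nonzero spectrum is $e^{-N+o(N)}$. For bounded $k$, both exponential bounds are stable under a small displacement of the barrier. For unit vectors we also find the worst-case rate at every barrier above the mean, up to an additive constant.

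## I. Introduction

Let $x_1,\dots,x_M$ be independent samples from a law $\mu$ on $\mathbb R^N$ or $\mathbb C^N$, with $M\ge N$, and put

$$W=\sum_{i=1}^M x_ix_i^*,\qquad k=\frac MN=\frac1c .$$

Principal components analysis looks for directions in which $W$ is much larger than average. It finds none when the maximum eigenvalue $\lambda_{\max}$ is close to the mean eigenvalue.

Vivo, Majumdar and Bohigas [1] computed how rare this is for Gaussian data, using the Coulomb gas method of [2]. For entries of variance $1/N$ the mean eigenvalue is $k$, and their result reads

$$\mathbb P[\lambda_{\max}\le k]=\exp\Big[-\frac\beta2N^2\,\Phi_-\Big(\frac2{\sqrt c}+1;c\Big)+o(N^2)\Big],\tag{1}$$

with an explicit function $\Phi_-$ and $\beta=1,2$ for real and complex entries.

In applications the samples may be independent while the traits within a sample are not. We ask for the best bound of the type (1) that holds for all $\mu$.

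Some normalization is needed, since a law with any prescribed covariance can put almost all its mass at $0$. We treat two choices. The first is to give each sample unit length, so that the mean eigenvalue is exactly $k$. The second is to leave $\mu$ arbitrary and compare $\lambda_{\max}$ with $\bar\lambda=N^{-1}\operatorname{tr}W$. In both cases $\lambda_{\max}$ is at most the mean only if $W$ is a multiple of the identity.

The role of $\Phi_-$ is played by

$$\varphi(r)=r-r\log r+\log\Gamma(r+1),\qquad r\ge0 .$$

**Theorem 1.** *Let $\mu$ be any law on the unit sphere. For every $R\succeq0$ with eigenvalues $r_1,\dots,r_N$ summing to $M$,*

$$\mathbb P[W=R]\le\frac{M!}{M^M}\prod_{i=1}^N\frac{r_i^{\,r_i}}{\Gamma(r_i+1)} .\tag{2}$$

*Some law attains (2) whenever all $r_i$ are integers. In particular,*

$$\mathbb P[\lambda_{\max}\le k]\le\frac{M!}{N^M\,\Gamma(k+1)^N}=e^{\varphi(M)-N\varphi(k)} .\tag{3}$$

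*Equality holds in (3) if and only if $k$ is an integer and the line spanned by $x_1$ is uniformly distributed on $N$ orthogonal lines. For every other $k$, some law reaches at least $e^{-2N}$ times the right side.*

The prefactor $e^{\varphi(M)}$ lies between $\sqrt{2\pi M}$ and $e\sqrt M$. One extremal law is uniform on $\pm e_1,\dots,\pm e_N$, and it has the same mean and covariance as the Gaussian law in (1). The table compares the two exponents, with the Gaussian values taken from [1].

| $c$ | Gaussian: coefficient of $\beta N^2/2$ | Worst case: coefficient $\varphi(1/c)$ of $N$ |
|---|---|---|
| 1 | 0.3550 | 1 |
| 0.2 | 0.4492 | 1.7403 |
| 0.1 | 0.4758 | 2.0786 |

When the lengths are free, the dependence of the rate on $c$ disappears.

**Theorem 2.** *Let $\mu$ range over all laws.*

*(a) If $R\succeq0$ has rank $r\ge1$ and $L=M-r+1$, then*

$$\max_\mu\mathbb P[W=R]=\frac{M!}{M^M}\,\frac{L^L}{L!}.$$

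*(b) If $N\to\infty$ with $k$ bounded and $0\le\varepsilon_N\to0$, then*

$$\sup_\mu\mathbb P\big[0<\lambda_{\max}\le(1+\varepsilon_N)\bar\lambda\big]=e^{-N+o(N)} .$$

Our last result moves the barrier away from the mean. For comparison, the Marčenko–Pastur edge lies at distance $1+2\sqrt k$ from it.

**Theorem 3.** *Let $P^*(t)$ be the supremum of $\mathbb P[\lambda_{\max}\le k+t]$ over all laws on the unit sphere.*

*(a) For $0<t<1$,*

$$P^*(t)\le e^{\varphi(M)}\exp\Big(-N\big[\varphi(k)-2kt^{1/4}-\varphi(2t^{1/4})\big]\Big).$$

*(b) For $t\ge0$, put $\Lambda=\log_+\big(\sqrt k/\max(1,t)\big)$. Then*

$$e^{-N(\Lambda+4)}\le P^*(t)\le e^{\varphi(M)}e^{-N(\Lambda-40)} .$$

Earlier work on the left tail of $\lambda_{\max}$ relies on more structure. Sharp results are available for Gaussian and $\beta$-ensembles [1,3,4]. For independent entries that are bounded or satisfy a log-Sobolev inequality, the speed $N^2$ follows from concentration [5]. For random signs, the event in (3) says that the data form a partial Hadamard matrix, and its probability was computed in [6] for $M$ much larger than $N$. When only the samples are independent, the spectral measure concentrates at speed $N$ [7]. This suggests the speed found here, but gives neither the constants nor the extremal laws.

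Theorems 1 and 2 are also anti-concentration inequalities. The case $M=N$ of (3) is classical: it bounds the probability of drawing an orthonormal basis by $N!/N^N$, and follows from Zykov's theorem on cliques [8]. Halász's inequality [9] and its refinement by Ferber, Jain and Zhao [10] bound point probabilities of signed sums in terms of ranks. Scalar bounds with the constant $1/e$ were proved by Fox, Kwan and Sauermann [11]. To our knowledge, the sharp bound for $M>N$ and the matrix inequality (2) are new.

The proof optimizes over the law, in the spirit of Motzkin and Straus [12]. At an optimum, any atom can be subtracted from the target $R$ without changing the probability. We subtract the atom that maximizes $x^*R^{-1}x$. The law is then no longer optimal for the new target, and Hoeffding's exponential tilt [13] measures by how much.

Section II collects preliminaries. Section III proves Theorems 1 and 2(a). Section IV treats barriers above the mean, and Section V concludes. The upper bound in Theorem 3(b) uses a different argument and is given in the Appendix.

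## II. Rank-One Updates and Poisson Samples: Some Preliminaries

Scalars stand for multiples of the identity where appropriate, and $R^{-1}$ is the inverse on the range of $R$.

### A. The function $\varphi$

Let $\psi=\Gamma'/\Gamma$. Then $\varphi'(r)=\psi(r+1)-\log r$ tends to $0$ at infinity, and

$$\varphi''(r)=\sum_{n\ge1}(r+n)^{-2}-\frac1r<0 .$$

So $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(1)=1$. Stirling's formula gives

$$\tfrac12\log(2\pi r)\le\varphi(r)\le1+\tfrac12\log r\qquad(r\ge1).$$

Put $d(p,q)=p\log(p/q)-p+q$. A Poisson variable of mean $q$ equals $n$ with probability $e^{-\varphi(n)-d(n,q)}$. For real $j\ge1$ define

$$g(j)=\varphi(j)-\varphi(j-1)=d(j-1,j)=1+(j-1)\log(1-1/j).$$

This function is decreasing, with $g(1)=1$ and $g(j)\le1/j$.

**Lemma 1.** *Let $0<|x|\le1$, $xx^*\preceq R$ and $1/j=x^*R^{-1}x$. Then*

$$\operatorname{tr}\varphi(R)-\operatorname{tr}\varphi(R-xx^*)\le g(j).$$

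*Proof.* We first show that $\varphi'$ is a concave function of $1/r$. We have $\psi'(r+1)=\int_0^\infty w(s)e^{-rs}ds$, where

$$w(s)=\frac s{e^s-1}=\frac s2\coth\frac s2-\frac s2 .$$

The function $w$ is convex, because $(z\coth z)''=2(z\coth z-1)/\sinh^2z\ge0$. Two integrations by parts give

$$\frac{d\varphi'}{d(1/r)}=r-r^2\psi'(r+1)=\frac12-\int_0^\infty w''(s)e^{-rs}ds .$$

This increases with $r$, which proves the concavity.

Restrict to the range of $R$. Since $xx^*\preceq R$ we have $j\ge1$, and by continuity we may assume $j>1$. The eigenvalues $r_i'$ of $R-xx^*$ interlace the eigenvalues $r_i$ of $R$, so the intervals $[r_i',r_i]$ do not overlap. Let $E$ be their union. Comparing traces and determinants gives

$$\int_Edr=|x|^2\le1,\qquad\int_E\frac{dr}r=\log\frac j{j-1}=\int_{j-1}^j\frac{dr}r .$$

Choose $A,B$ so that $h(r)=\varphi'(r)-A-B/r$ vanishes at $j-1$ and at $j$. By concavity, $h\ge0$ on $[j-1,j]$ and $h\le0$ elsewhere. Letting $r\to\infty$ shows that $A\ge0$. Hence

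$$\int_E\varphi'=\int_Eh+A|x|^2+B\log\frac j{j-1}\le\int_{j-1}^j\Big(h+A+\frac Br\Big)dr=g(j).$$

The left side is the required difference of traces. ∎

### B. Poisson samples

Let $\mathcal X$ be a countable set of vectors and $\nu=(\nu_x)$ a summable family of nonnegative intensities. Under $\mathbb P_\nu$, the counts $n_x$ are independent Poisson variables with means $\nu_x$. We put

$$n=\sum_xn_x,\qquad W=\sum_xn_x\,xx^* .$$

If $\nu=M\mu$, conditioning on $n=M$ gives back $M$ independent samples from $\mu$. Thus

$$\mathbb P[W\in\mathcal A]=e^{\varphi(M)}\,\mathbb P_\nu[W\in\mathcal A,\ n=M].\tag{4}$$

For a function $F$ of the counts, let $F^x$ be its value after one copy of $x$ is added.

**Lemma 2.** *Let $F\ge0$ be bounded and not identically zero.*

*(a) If $\nu$ maximizes $\mathbb E_\nu F$, then $\mathbb E_\nu F^x=\mathbb E_\nu F$ whenever $\nu_x>0$. Moreover, $\mathbb E_\nu[n_xF]=\nu_x\mathbb E_\nu F$ for all $x$.*

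*(b) Let $\nu$ be arbitrary and $0\le p<q$. Let $u$ satisfy $|u^*y|\le1$ on the support of $\nu$, and $\sum_y\nu_y|u^*y|^2\ge q$. If $F$ vanishes unless $u^*Wu\le p$, then*

$$\mathbb E_\nu F\le e^{-d(p,q)}\sup_{\nu'}\mathbb E_{\nu'}F .$$

*The inequality is strict if $0<|u^*y|<1$ for some $y$ in the support.*

*Proof.* Part (a) follows from the identities

$$\partial_{\nu_x}\mathbb E_\nu F=\mathbb E_\nu F^x-\mathbb E_\nu F,\qquad \mathbb E_\nu[n_xF]=\nu_x\mathbb E_\nu F^x .$$

For (b), put $\xi_y=|u^*y|^2$ and $\nu'_y=\nu_ye^{-s\xi_y}$, with $s>0$. Then

$$\mathbb E_\nu F=e^{-\sum_y\nu_y(1-e^{-s\xi_y})}\,\mathbb E_{\nu'}\big[Fe^{s\,u^*Wu}\big]\le e^{-(1-e^{-s})q+sp}\,\mathbb E_{\nu'}F,$$

since $1-e^{-s\xi}\ge(1-e^{-s})\xi$ on $[0,1]$. Take $e^{-s}=p/q$, or let $s\to\infty$ if $p=0$. In either case the inequality just used is strict for $0<\xi<1$. ∎

## III. Extremal Laws and the Removal of One Sample

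For a given set $\mathcal X$ and any integer $M\ge0$, define

$$V(R,M)=\sup_\nu\mathbb P_\nu[W=R,\ n=M].$$

It suffices to bound $V$ uniformly over finite sets $\mathcal X$. Indeed, given the other samples, the event $W=R$ prescribes $x_ix_i^*$. So on this event every $x_ix_i^*$ is almost surely an atom of the law of $x_1x_1^*$. Conditioning that law on its atoms can only increase $\mathbb P[W=R]$. We may therefore choose one vector for each atom and apply (4). Finally, a bound on $V$ passes from finite to countable sets by monotone convergence.

**Lemma 3.** *Let $\mathcal X$ be finite, $R\neq0$ and $V(R,M)>0$. There is an $x\in\mathcal X$ with $xx^*\preceq R$ such that $j=1/(x^*R^{-1}x)$ satisfies $1\le j\le M/\operatorname{rank}R$ and*

$$V(R,M)\le e^{-g(j)}\,V(R-xx^*,M-1).$$

*Proof.* Let $F$ be the indicator of $\{W=R,\ n=M\}$. Since $\mathbb E_\nu F\to0$ as $\sum_y\nu_y\to\infty$, a maximizer $\nu$ exists. Lemma 2(a) gives

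$$\sum_y\nu_y\,yy^*=R,\qquad\sum_y\nu_y=M.\tag{5}$$

It also gives $\mathbb E_\nu F^y=V(R,M)>0$ for each $y$ in the support, so $yy^*\preceq R$ there.

Choose $x$ in the support to maximize $x^*R^{-1}x=1/j$. Then $j\ge1$. By (5), $\sum_y\nu_y\,y^*R^{-1}y=\operatorname{rank}R$, so $j\le M/\operatorname{rank}R$.

Put $u=jR^{-1}x$, so that $u^*x=1$ and $u^*Ru=j$. The choice of $x$ and the Cauchy–Schwarz inequality give $|u^*y|\le1$ on the support. The function $F^x$ is the indicator of $\{W=R-xx^*,\ n=M-1\}$, and on this event $u^*Wu=j-1$. Apply Lemma 2(b) to $F^x$, with $p=j-1$ and $q=j$. ∎

### A. Unit length: proof of Theorem 1

For unit vectors, Lemmas 1 and 3 and induction on $M$ give

$$V(R,M)\le e^{-\operatorname{tr}\varphi(R)},\tag{6}$$

the case $R=0$ being trivial. Together with (4), this is (2). If the $r_i$ are integers, give mass $r_i/M$ to the $i$-th vector of an orthonormal eigenbasis of $R$. The multinomial formula then gives equality.

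Since $\operatorname{tr}W=kN$, the event $\lambda_{\max}\le k$ is the event $W=k$. This proves (3).

Suppose that equality holds in (3). The law of $x_1x_1^*$ must be purely atomic, since otherwise conditioning on its atoms would strictly increase the probability. By (4) and (6), $\nu=M\mu$ maximizes $\mathbb E_\nu F$, where $F$ is the indicator of $\{W=k,\ n=M\}$. For any atom $x$, Lemma 2 with $u=x$ and the bound (6) give

$$e^{-N\varphi(k)}=\mathbb E_\nu F^x\le e^{-g(k)}\,e^{-(N-1)\varphi(k)-\varphi(k-1)}=e^{-N\varphi(k)} .$$

The strictness clause of Lemma 2 forces $|x^*y|\in\{0,1\}$ for all atoms $x,y$. The atoms therefore span orthogonal lines. By (5) there are $N$ of these, with equal weights. The eigenvalues of $W$ are then integers, so $k$ is an integer. The converse was shown above.

For general $k$, write $M=mN+M'$, with $m=\lfloor k\rfloor-1$ and $N\le M'<2N$. For every $M'\ge N$ there are unit vectors $v_1,\dots,v_{M'}\in\mathbb R^N$ with $\sum_iv_iv_i^*=M'/N$ [14]. Give mass $1/M$ to each $v_i$ and mass $m/M$ to each $e_i$. Drawing each $v_i$ once and each $e_i$ exactly $m$ times produces $W=k$. Hence

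$$\mathbb P[W=k]\ge e^{\varphi(M)-N\varphi(m)-M'}\ge e^{\varphi(M)-N\varphi(k)-2N}.\tag{7}$$

This completes the proof. ∎

### B. Arbitrary length: proof of Theorem 2(a)

By (4), the upper bound amounts to

$$V(R,M)\le\exp\big[-(r-1)-\varphi(M-r+1)\big],\qquad1\le r=\operatorname{rank}R\le M .$$

For $r=1$ this follows from $\mathbb P_\nu[n=M]\le e^{-\varphi(M)}$. For $r\ge2$ we use induction on $M$ and Lemma 3.

If $j=1$, then $R-xx^*$ has rank $r-1$, and the factor $e^{-g(1)}=e^{-1}$ closes the induction.

If $j>1$, then $R-xx^*$ still has rank $r$, and $M>r$. Also $j\le M/r\le M-r+1$. Hence

$$g(j)\ge g(M-r+1)=\varphi(M-r+1)-\varphi(M-r),$$

which again closes the induction.

For equality, write $R=\sum_{i\le r}v_iv_i^*$ with orthogonal $v_i$. Give mass $1/M$ to each of $v_1,\dots,v_{r-1}$ and mass $L/M$ to $v_r/\sqrt L$. The multinomial formula gives the stated value. ∎

## IV. Barriers Above the Mean

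For the event $W\preceq R$, the first identity in (5) fails by the mean of the slack $R-W$. We control this slack in every direction by adding a matrix Lagrange multiplier to the optimization.

**Lemma 4.** *Let $K\ge1$, $0<\gamma<1$ and $\eta=\gamma^3$. Let $f$ be increasing on $[0,K]$, with $f(0)=0$. Suppose that, in every dimension,*

$$\operatorname{tr}f(R)-\operatorname{tr}f(R-xx^*)\le g(j),\qquad\frac1j=x^*(R+\gamma)^{-1}x,\tag{8}$$

*whenever $0<|x|\le1$ and $xx^*\preceq R\preceq K$. Then, for every law on the unit ball and every $t\ge0$,*

$$\mathbb P\big[W\preceq K,\ \operatorname{tr}(K-W)\le tN\big]\le\exp\Big[\varphi(M)+\gamma M+Nf(\eta)-N\Big(1-\frac t\eta\Big)f(K)\Big].$$

*Proof.* Move each sample to a nearest point of a finite $\epsilon$-net of the ball, and then divide it by $\sqrt{1+2M\epsilon}$. This preserves $W\preceq K$ and changes $t$ by $o(1)$ as $\epsilon\to0$. We may therefore assume that the support $\mathcal X$ is finite.

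Put $b=f(K)/\eta$. For $0\preceq R\preceq K$ and $0\preceq\Theta\preceq b$, define

$$F_{R,\Theta}=\mathbf 1\{W\preceq R\}\exp\big[-\gamma n-\operatorname{tr}\Theta(R-W)\big],$$

$$J(\nu,R,\Theta)=\log\mathbb E_\nu F_{R,\Theta}+\operatorname{tr}f(R)-\eta\operatorname{tr}(b-\Theta).$$

We claim that $J\le Nf(\eta)$. The lemma follows from this and (4), on taking $R=K$ and $\Theta=b$.

We prove the claim by induction on $N$, the case $N=0$ being trivial. Fix a matrix $0\preceq R_0\preceq K$. Let $R$ range over the finite set of positive semidefinite matrices of the form $R_0-\sum_xm_xxx^*$, with integers $m_x\ge0$. Since $\mathbb E_\nu e^{-\gamma n}\to0$ as $\sum_x\nu_x\to\infty$, the function $J$ has a maximizer $(\nu,R,\Theta)$. It suffices to bound $J$ there.

*Case 1: $\Theta e=0$ for some $e\ne0$.* Project all vectors onto $e^\perp$, and compress $R$ and $\Theta$ to that space. The expectation does not decrease. By interlacing, $\operatorname{tr}f(R)$ decreases by at most $f(K)$. The last term of $J$ increases by $\eta b=f(K)$. So the induction hypothesis gives $J\le(N-1)f(\eta)$.

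*Case 2: $\Theta\succ0$.* By Lemma 2(a), the mean of $W$ under the weight $F_{R,\Theta}$ is $S=\sum_y\nu_yyy^*$. For any $v$ and small $\epsilon>0$, the matrix $\Theta-\epsilon vv^*$ is admissible. Differentiating $J$ in $\epsilon$ gives

$$R-S\preceq\eta .\tag{9}$$

If $\nu=0$, then $R\preceq\eta$ and $J\le Nf(\eta)$, as required. We show that $\nu\neq0$ is impossible.

For each $x$ in the support, Lemma 2(a) gives

$$\mathbb E_\nu F_{R,\Theta}=e^{-\gamma}\,\mathbb E_\nu F_{R-xx^*,\Theta}.\tag{10}$$

The left side is positive, so $x\ne0$ and $xx^*\preceq R$. Choose $x$ to maximize $1/j=x^*(R+\gamma)^{-1}x$ over the support. We will prove that

$$\mathbb E_\nu F_{R,\Theta}<e^{-g(j)}\sup_{\nu'}\mathbb E_{\nu'}F_{R-xx^*,\Theta}.\tag{11}$$

Together with (8), this contradicts maximality.

If $j>1/\gamma$, then $g(j)<\gamma$, and (11) follows from (10).

Otherwise put $u=j(R+\gamma)^{-1}x$, $\rho=u^*Ru$ and $\delta=\eta|u|^2$. As before, $u^*x=1$ and $|u^*y|\le1$ on the support. We have $\rho\ge1$ and $\rho+\gamma|u|^2=j$. Hence $\rho\le j$ and $\delta<\gamma^2j\le\gamma$.

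By (9), $u^*Su\ge\rho-\delta$, while $F_{R-xx^*,\Theta}$ vanishes unless $u^*Wu\le\rho-1$. Since $\partial_qd(p,q)\le1$,

$$d(\rho-1,\rho-\delta)\ge g(\rho)-\delta>g(j)-\gamma .$$

Lemma 2(b) and (10) now give (11). ∎

### A. Unit length: proof of Theorem 3(a)

Take $K=k+t$, $\gamma=t^{1/4}$ and $f(r)=\varphi(r+\gamma)-\varphi(\gamma)$. Condition (8) is Lemma 1 applied to $R+\gamma$. We have $\operatorname{tr}(K-W)=tN$ and $t/\eta=\gamma$. Since $\varphi(k)\le k$,

$$(1-\gamma)f(K)-f(\eta)-\gamma k\ge\varphi(k)-2k\gamma-\varphi(2\gamma).$$

Lemma 4 gives the result. ∎

### B. Arbitrary length: proof of Theorem 2(b)

Theorem 2(a), with $R$ the identity, gives the lower bound $e^{\varphi(M)-\varphi(L)-(N-1)}\ge e^{-(N-1)}$.

For the upper bound, take $K=1$ and

$$f(r)=g(1+\gamma)\,\frac{\log(1+r/\gamma)}{\log(1+1/\gamma)} .$$

Write $\ell(j)=\log\frac j{j-1}$. The left side of (8) equals $g(1+\gamma)\,\ell(j)/\ell(1+\gamma)$. Since $R+\gamma\succeq(1+\gamma)xx^*$, we have $j\ge1+\gamma$.

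The ratio $g(j)/\ell(j)=1/\ell(j)-(j-1)$ has derivative $[j(j-1)\ell(j)^2]^{-1}-1$. This is nonnegative, because the logarithmic mean is at least the geometric mean. So (8) holds.

The event $W\preceq1$ forces every sample into the unit ball, so we may condition $\mu$ on the ball. For $0<t<1$, Lemma 4 with $\gamma=t^{1/4}$ then gives, for every law,

$$\mathbb P\big[W\preceq1,\ \operatorname{tr}(1-W)\le tN\big]\le\exp\big[\varphi(M)+t^{1/4}M-N(1-\omega(t))\big].\tag{12}$$

Here $\omega(t)$ depends only on $t$ and tends to $0$ with it.

It remains to fix the scale. Let $\varepsilon>0$ be small and fixed, and consider the event $0<\lambda_{\max}\le(1+\varepsilon)\bar\lambda$. At the cost of a factor $M$, assume that $x_1$ is a longest sample. Then

$$0<|x_1|^2\le\lambda_{\max}\le(1+\varepsilon)k|x_1|^2 .$$

So $\lambda/(1+\varepsilon)\le\lambda_{\max}\le\lambda$ for one of boundedly many values $\lambda$ determined by $x_1$.

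Condition on $x_1$ and fix such a $\lambda$. Project the other samples onto $x_1^\perp$ and divide them by $\sqrt\lambda$. This gives $M-1$ i.i.d. vectors in dimension $N-1$, whose matrix $W'$ is the compression of $W/\lambda$. On our event,

$$W'\preceq1,\qquad\operatorname{tr}(1-W')\le\operatorname{tr}(1-W/\lambda)\le2\varepsilon N\le4\varepsilon(N-1).$$

Apply (12) to $W'$ and sum over $\lambda$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### C. Examples: the lower bound in Theorem 3(b)

For $t\le1$, use (7) and $\varphi(k)\le1+\log\sqrt k$. By monotonicity in $t$, it remains to treat $1\le t\le\sqrt k$.

Let $\mu$ be uniform on $e_1,\dots,e_N$, so that the eigenvalues of $W$ are the occupation numbers. Fix integers $\bar n_i\in\{\lfloor k\rfloor,\lceil k\rceil\}$ with sum $M$. Consider the occupation vectors

$$n_i=\bar n_i+z_i-z_{i+1},\qquad z_1=z_{N+1}=0,\quad z_2,\dots,z_N\in\{0,\dots,\lfloor t\rfloor-1\}.$$

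There are $\lfloor t\rfloor^{N-1}$ of them, and they satisfy $|n_i-k|\le t$. Hence $0\le n_i\le2k$ and $d(n_i,k)\le(n_i-k)^2/k\le1$. Each has probability

$$e^{\varphi(M)}\prod_ie^{-\varphi(n_i)-d(n_i,k)}\ge\sqrt M\,\big(e^2\sqrt{2k}\big)^{-N}.$$

Since $t/2\le\lfloor t\rfloor\le\sqrt M$, their total probability is at least $e^{-N(\Lambda+4)}$. ∎

## V. Conclusions

The quadratic exponent in (1) depends on the structure of the traits within each sample. Independent and identically distributed sampling alone guarantees a linear exponent, and no more. Its coefficient is $\varphi(1/c)$ for samples of unit length when $1/c$ is an integer, and it is $1$ for unrestricted samples at any fixed $c\le1$.

Two quantities are determined here only up to additive constants. One is the rate for unit vectors at non-integer $k$, which lies between $\varphi(k)$ and $\varphi(k)+2$. The other is the rate at a fixed positive distance $t$ from the mean. The upper bound in Theorem 3(b) is informative only for large $k$ and $t\ll\sqrt k$, so it does not describe the approach to the spectral edge.

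## Appendix: The upper bound in Theorem 3(b)

By monotonicity we may assume $t\ge1$, and the bound is trivial for $t>\sqrt k$. Let $1\le t\le\sqrt k$ and $K=k+t$. Suppose that $\mathbb P[\lambda_{\max}\le K]=e^{-H}>0$. As in [15], we read $H$ as the relative entropy of the conditioned law. All expectations below refer to that law, which is exchangeable.

*Entropy increments.* Let $\mu_m$ be the law of $x_{m+1}$ given $x_1,\dots,x_m$. Put $n=M-m$, and write $D$ for relative entropy. The chain rule gives $H=\sum_m\mathbb E\,D(\mu_m\|\mu)$. By exchangeability $(\mu_m)$ is a martingale, so

$$\mathbb E\,D(\mu_{m+1}\|\mu)=\mathbb E\,D(\mu_m\|\mu)+\mathbb E\,D(\mu_{m+1}\|\mu_m).$$

Therefore $H\ge\sum_{m\le M-2}(n-1)\,\mathbb E\,D(\mu_{m+1}\|\mu_m)$.

Let $h$ be the density of $(n-1)\mu_{m+1}$ with respect to $n\mu_m$. Then

$$(n-1)D(\mu_{m+1}\|\mu_m)+g(n)=n\int d(h,1)\,d\mu_m .$$

Put $S_m=n\int yy^*\,d\mu_m(y)$. Let $u$ be a vector depending on $x_1,\dots,x_{m+1}$, with $|u|\le1$, and put $q=u^*S_mu$ and $p=u^*S_{m+1}u$. Multiply the last integrand by $|u^*y|^2\le1$ and apply Jensen's inequality. For any $Q>0$, the right side is then at least

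$$d(p,q)\ge\frac{(q-p)_+^2}{2q}\ge\frac{q-p}Q-\frac q{2Q^2}.$$

(If $q=0$, then $p=0$ and the final bound is trivial.)

We keep only the steps with $n>Nt^2$. Since $\sum_{n\le M}g(n)=\varphi(M)$, any deterministic numbers $Q_n\ge\mathbb Eq$ give

$$H+\varphi(M)\ge\sum_{Nt^2<n\le M}\frac{\mathbb E(q-p)-\frac12}{Q_n}.\tag{13}$$

*Second moments.* Put $Q_n=1+nK/M$. In the range of (13), $n/N\le Q_n\le3n/N$. We have

$$M(M-1)\,\mathbb E|x_1^*x_2|^2\le\mathbb E\operatorname{tr}W^2\le KM .$$

Since $S_m$ is the conditional mean of $\sum_{i>m}x_ix_i^*$, it follows that

$$\mathbb E\operatorname{tr}S_m^2\le n+n(n-1)\,\mathbb E|x_1^*x_2|^2\le nQ_n .\tag{14}$$

*The slack.* The martingale $Y_m=K-\mathbb E[W\mid x_1,\dots,x_m]$ is positive semidefinite and has trace $tN$. Put

$$A_m=Y_m+t,\qquad B_m=A_m^{-1/2}A_{m+1}A_m^{-1/2},\qquad\Delta_m=\big(1-\lambda_{\min}(B_m)\big)_+ .$$

Then $Y_m-Y_{m+1}\preceq\Delta_mA_m$ and $\Delta_m^2\le2\operatorname{tr}(B_m-1-\log B_m)$. Also $\mathbb E\operatorname{tr}B_m=N$, $\det A_0\le(2t)^N$ and $\det A_M\ge t^N$. Telescoping gives

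$$\sum_m\mathbb E\Delta_m^2\le2N\log2 .\tag{15}$$

*The test vector.* Put $s=n/(Nt^2)>1$. Let $\Pi$ be the spectral projection of $Y_m$ onto $[0,ts^{1/4}]$, and take $u=\Pi x_{m+1}$. By (14),

$$\mathbb Eq=n^{-1}\,\mathbb E\operatorname{tr}(\Pi S_m\Pi S_m)\le Q_n,$$

as (13) requires. The projection $1-\Pi$ has rank at most $Ns^{-1/4}$. The Cauchy–Schwarz inequality and (14) therefore give

$$\mathbb E(1-|u|^2)=n^{-1}\,\mathbb E\operatorname{tr}S_m(1-\Pi)\le\sqrt3\,s^{-1/8}.$$

Now $q-p=|u|^4-u^*(Y_m-Y_{m+1})u$ and $u^*A_mu\le2ts^{1/4}$. Hence

$$\mathbb E(q-p)\ge1-2\sqrt3\,s^{-1/8}-2ts^{1/4}\,\mathbb E\Delta_m .$$

*Summation.* For $\alpha>0$ we have $\sum_{n>Nt^2}s^{-\alpha}/n\le1+1/\alpha$. The first error term thus contributes at most $18\sqrt3\,N$ to (13). By (15) and the Cauchy–Schwarz inequality, the second contributes at most

$$2\sqrt{2N\log2}\,\Big(N\sum_{n>Nt^2}\frac{s^{-1/2}}n\Big)^{1/2}\le2\sqrt{6\log2}\;N .$$

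For the main term, use $Q_n\le(K/k)(1+n/N)$ and $k/K\ge1-1/\sqrt k$ to get

$$\sum_{Nt^2<n\le M}\frac1{2Q_n}\ge\frac kK\,\frac N2\log\frac k{3t^2}\ge N\Big(\log\frac{\sqrt k}t-2\Big).$$

Since $18\sqrt3+2\sqrt{6\log2}+2<40$, we conclude that $H+\varphi(M)\ge N(\Lambda-40)$. ∎
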